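# When Does the Nonnegative Garrote Improve an Additive Spline Fit?

Claude

*Autonomous unpublished manuscript*

The nonnegative garrote selects the components of an additive model by rescaling an initial spline fit. This article asks whether that step can increase the risk, for Gaussian errors and squared error at the design points. For an identifiable unpenalized fit with $p$ parameters per component, we give an exact finite-sample answer. The garrote is never worse than least squares if and only if its regularization parameter is at most $2\sigma^2(p-1-\gamma)_+$ for all possible fitted shapes, where $\gamma$ is an explicit concurvity index of those shapes. The parameter may be constant or depend continuously on the shapes. No such choice dominates a P-spline fit with a second-order penalty. However, when each component smoother has effective rank at least four, a Mallows-type choice matches the best rescaling up to a constant per component that depends only on the noise level and the concurvity. For a fixed number of smooth components, a regular random design, and light smoothing, the threshold for consistent selection is $\sigma^2p$. In that setting the unpenalized garrote can both select consistently and dominate least squares.

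KEY WORDS: Additive modeling; Concurvity; James–Stein estimator; Nonnegative garrote; Penalized spline regression; Selection of variables

## 1. INTRODUCTION

Variable selection in flexible regression often proceeds in two steps. Consider, for example, the concrete slump data analyzed by Antoniadis, Gijbels, and Verhasselt (2012). A curve is first fitted for each of seven ingredients, using P-splines. The nonnegative garrote then multiplies each curve by a shrinkage factor, and only the curves for water and slag survive. An engineer who reports these two curves would like to know whether the second step can have made the fit less accurate. The question is not idle, since the ingredients of a mixture are dependent and the garrote shifts weight between correlated curves.

We study this question in the additive model
$$Y_i=f_0+\sum_{j=1}^d f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
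with independent $N(0,\sigma^2)$ errors. For an unpenalized initial fit, we find exactly which values of the regularization parameter $\theta$ are safe, in the sense that the risk does not increase for any regression function. The answer involves one eigenvalue computed from the correlation matrix of the fitted curves. Strong dependence can make every constant $\theta>0$ unsafe. Letting $\theta$ depend on that eigenvalue restores safety for every identifiable design. We then show what remains true when the initial fit is penalized, and that the safe range reaches far enough for consistent selection.

The garrote is due to Breiman (1995). Yuan and Lin (2006) extended it to groups of variables, and Yuan (2007) and Cantoni, Flemming, and Ronchetti (2011) to additive models. Its theory is mainly asymptotic and concerns a fixed regression function (Yuan and Lin 2007). For splines with $K$ knot intervals, theorem 3 of Antoniadis, Gijbels, and Verhasselt (2012) requires $\theta\gg\sqrt{nK}$ and gives a slower rate than that of the initial fit. Huang, Horowitz, and Wei (2010) obtained consistent selection at the optimal rate with the adaptive group LASSO. In linear models of fixed dimension, consistent selection is known to have a price: the maximal risk relative to least squares diverges (Leeb and Pötscher 2008).

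The finite-sample dominance results for sparse estimators that we know of rest on orthogonality. For orthogonal groups, the garrote is the blockwise positive-part James–Stein estimator (James and Stein 1961; Baranchik 1964). Zhou and Hwang (2005) and Maruyama (2014) constructed minimax thresholding estimators for independent coordinates. Hansen (2014) obtained asymptotic dominance for averages of nested models, whose increments are orthogonal. For general designs, Xiong (2010) studied risk-based tuning of the ordinary garrote. Bernardi, Canale, and Stefanucci (2025) derived degrees of freedom for the adaptive LASSO and the adaptive group LASSO. To our knowledge, no dominance condition was available for the garrote with correlated groups.

The article is organized as follows. Section 2 defines the estimators and the concurvity index. Section 3 contains the results, and Section 4 evaluates the main condition in some examples. Section 5 concludes. The proofs are in the Appendix.

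## 2. NONNEGATIVE GARROTE

### 2.1 Initial Fit

We condition on the covariates, which take values in $[0,1]$. We use B-splines of degree $q\ge1$ with knots at the multiples of $1/K$. Let $V_j\subset\mathbb R^n$ consist of the centered vectors of values of such splines at $X_{1j},\dots,X_{nj}$, and let $V=V_1+\dots+V_d$.

*Assumption 1.*

1. Each $V_j$ has dimension $p=K+q-1\ge2$.
2. The sum $V_1+\dots+V_d$ is direct.

This says that the unpenalized fit is identifiable. It is assumed in Theorems 1–3. We write $\omega\in(0,1]$ for the largest constant such that $\|\sum_jg_j\|^2\ge\omega\sum_j\|g_j\|^2$ for all $g_j\in V_j$.

All methods estimate the intercept by $\bar Y$, and their remaining part lies in $V$ and depends only on the projection $y$ of the response vector on $V$. We therefore work in $V$, where $y=\mu+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I)$. The risk of an estimator $\hat\mu$ is $E\|\hat\mu-\mu\|^2$. The error in the intercept and the spline approximation error are common to all methods. Hence comparisons that hold for all $\mu\in V$ hold for every regression function, additive or not.

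The P-spline fit (Eilers and Marx 1996) is the minimizer $(z_1,\dots,z_d)$ of
$$\Big\|y-\sum_jg_j\Big\|^2+\sum_j\lambda_j\|D_k\alpha_j\|^2,\qquad g_j\in V_j. \tag{2}$$
Here $\alpha_j$ holds the B-spline coefficients of $g_j$, and $D_k$ takes differences of order $k\ge1$. This fit is the limit of backfitting (Buja, Hastie, and Tibshirani 1989).

We write $z_j=H_jy$ and $H=\sum_jH_j$. The operator $H$ is symmetric with eigenvalues in $(0,1]$, so the operator norms satisfy $\|H_j\|\le\omega^{-1/2}$. When all $\lambda_j=0$, the fit is the least squares estimator $y$, with risk $dp\sigma^2$.

### 2.2 Functional Nonnegative Garrote and Concurvity

The garrote estimator is $\hat\mu=\sum_j\hat c_jz_j$, where
$$\hat c=\arg\min_{c\ge0}\Big\{\frac12\Big\|y-\sum_jc_jz_j\Big\|^2+\sum_j\theta_jc_j\Big\}. \tag{3}$$
Almost surely all $z_j\neq0$, and then $\hat c$ is unique. The selected set is $A=\{j:\hat c_j>0\}$.

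Write $z_j=t_je_j$ with $t_j=\|z_j\|$. We call $t_j$ the *size* and $e_j$ the *shape* of the $j$th fitted component. Let $R=(e_j'e_l)$ be the correlation matrix of the fitted components. Let $\Phi$ be the diagonal matrix of their variance inflation factors $(R^{-1})_{jj}$. The *concurvity index* of $e=(e_1,\dots,e_d)$ is the largest eigenvalue
$$\gamma(e)=\lambda_{\max}\big(\Phi^{1/2}R\,\Phi^{1/2}\big)=\lambda_{\max}\Big(\sum_j(R^{-1})_{jj}\,e_je_j'\Big). \tag{4}$$
It satisfies $1\le\gamma(e)\le d/\omega$, and it equals 1 for orthogonal shapes. Its maximum over all unit vectors $e_j\in V_j$ is denoted by $\gamma^*$.

A *shape rule* is a continuous function $\theta(e)\ge0$ that does not change when any $e_j$ is replaced by $-e_j$. Constants are shape rules, and so is every continuous nonnegative function of $\gamma(e)$.

## 3. RISK OF NONNEGATIVE GARROTE WITH P-SPLINES

The main result is Theorem 1. It rests on (1) an unbiased risk estimate that holds conditionally on the shapes and (2) two inequalities that follow from the optimality conditions for (3). Theorems 2 and 3 treat a penalized initial fit, and Theorem 4 treats selection.

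### 3.1 Unpenalized Initial Fit

**Theorem 1.** *Let all $\lambda_j=0$, and let $\theta_1=\dots=\theta_d=\theta(e)$ be a shape rule. Then $E\|\hat\mu-\mu\|^2\le dp\sigma^2$ for every $\mu$ if and only if*
$$\theta(e)\le2\sigma^2\{p-1-\gamma(e)\}_+\qquad\text{for every }e. \tag{5}$$
*If (5) holds and $\theta$ is not identically zero, the risk inequality is strict at every $\mu$.*

Thus the James–Stein bound $2\sigma^2(p-2)$ carries over to correlated components once the 2 is replaced by $1+\gamma$. It is the observed value of $\gamma$ that matters, and nothing is lost by using the same data to compute it.

**Corollary 1.** *Let all $\lambda_j=0$, with a common $\theta$ for all components.*

1. *A constant $\theta>0$ dominates least squares if and only if $\theta\le2\sigma^2(p-1-\gamma^*)$.*
2. *If $p\ge\max(3,d)$ and $0<\tau\le2$, then for every design the rule*
$$\hat\theta=\tau\sigma^2\{p-1-\gamma(e)\}_+ \tag{6}$$
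*has strictly smaller risk than least squares at every $\mu$.*
3. *Part 2 remains true if $\sigma^2$ in (6) is replaced by an estimator $\hat\sigma^2>0$ that is independent of $y$ and satisfies $E\hat\sigma^4\le\sigma^2E\hat\sigma^2<\infty$.*
4. *If $p\ge3$ and $\theta\le2\sigma^2(p-1)$ is constant, then for every design the risk is at most $dp\sigma^2+2d\theta/(p-2)$.*

If the $f_j$ are splines in the chosen basis and $N=n-1-dp\ge1$, the residual sum of squares divided by $N+2$ qualifies in Part 3. Rule (6) then needs no resampling and only one $d\times d$ eigenvalue computation. Part 4 shows that ignoring concurvity costs little: for $\theta=\sigma^2(p-2)$, the excess risk is at most $2\sigma^2$ per component.

### 3.2 Penalized Initial Fit

The usual choice for P-splines is $k=2$. In that case any amount of smoothing rules out dominance.

**Theorem 2.** *Let $k=2$ and all $\lambda_j>0$. For any shape rules $\theta_1,\dots,\theta_d$, there is a $\mu$ at which the garrote has strictly larger risk than the P-spline fit $Hy$.*

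The loss can nevertheless be kept bounded. Let $\|\cdot\|_F$ denote the Frobenius norm, so that $\|H_j\|_F^2/\|H_j\|^2$ is the effective rank of $H_j$.

**Theorem 3.** *Let $k$ and $\lambda_j\ge0$ be arbitrary, and suppose that each $H_j$ has effective rank at least 4. Take $\theta_j=\sigma^2(\operatorname{tr}H_j+a_j\|H_j\|_F)$ with constants $a_j$. Then, for every $\mu$,*
$$E\|\hat\mu-\mu\|^2\le E\min_{c\ge0}\Big\|\sum_jc_jz_j-\mu\Big\|^2+\frac{\sigma^2}{\omega}\sum_{j=1}^d(12+4a_j^2). \tag{7}$$

For $a_j=0$, problem (3) minimizes Mallows' criterion over $c\ge0$, and the remainder is $12d\sigma^2/\omega$. Given $\omega$, it does not depend on $n$, $K$, the $\lambda_j$, or $\mu$. The minimum in (7) covers the P-spline fit itself and every fit obtained by deleting some of its components.

Related bounds were given by Bellec (2018) for aggregation of affine estimators and by Tibshirani and Rosset (2019) for tuned shrinkage. In (7) the oracle ranges over an unbounded cone and may depend on the noise. The proof uses the second-order Stein formula of Bellec and Zhang (2021).

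### 3.3 Consistency of Selection

We now let $n\to\infty$. Let $S=\{j:f_j\ne0\}$.

*Assumption 2.*

1. The numbers $d$, $\sigma$, and $1\le k\le q$ are fixed.
2. The covariate vectors are iid and independent of the errors. Their density on $[0,1]^d$ is bounded away from zero and infinity.
3. The $f_j\in C^{q+1}[0,1]$ are fixed, and $Ef_j(X_j)=0$.
4. $K\asymp n^{1/(2q+3)}$ and $\lambda_j=o(K^{q+k+1})$.

The order of $K$ is that of Antoniadis, Gijbels, and Verhasselt (2012). Our conditions on the errors, the design density, and the $\lambda_j$ are stronger than theirs. Assumption 2 implies that Assumption 1 holds with probability tending to 1.

**Theorem 4.** *Under Assumption 2, suppose that $\theta_j/(\sigma^2p)\to\tau<\infty$ in probability for every $j$. The $\theta_j$ may depend on the data.*

1. *If $\tau>1$, then $P(A=S)\to1$, and for every $j$,*
$$\frac1n\sum_{i=1}^n\{\hat c_jz_{ji}-f_j(X_{ij})\}^2=O_P\big(n^{-(2q+2)/(2q+3)}\big).$$
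2. *If $\tau<1$ and some $f_j=0$, then $P(A=S)\to0$.*

Hence $\theta$ need only be of order $K$, rather than of larger order than $\sqrt{nK}$, and the rate of the initial fit is kept. Combining this with the risk bounds gives the following.

**Corollary 2.** *Let Assumption 2 hold.*

1. *Let all $\lambda_j=0$. Use $\theta=\tau\sigma^2p$ with $1<\tau<2$, or rule (6) with $1<\tau\le2$. Then $P(A=S)\to1$. With probability tending to 1, the design is such that the garrote has strictly smaller risk than least squares at every $\mu$.*
2. *Let $\theta_j=\tau_n\sigma^2\operatorname{tr}H_j$, where $\tau_n\downarrow1$ sufficiently slowly, at a speed that may depend on the model. Then $P(A=S)\to1$, and*
$$\sup_\mu\frac{E\|\hat\mu-\mu\|^2}{E\|Hy-\mu\|^2}\le1+o_P(1).$$

For $\theta=\tau\sigma^2p$, the interval in Part 1 cannot be widened beyond its endpoints. Selection fails for $\tau<1$ as soon as there is a null component, and dominance fails for $\tau\ge2$. There is no conflict with Leeb and Pötscher (2008), because the dimension $p$ of each component grows.

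## 4. EXAMPLES

We evaluate condition (5) exactly for cubic splines with $K=9$, so that $p=11$. This is the basis used in the simulations of Antoniadis, Gijbels, and Verhasselt (2012). With orthogonal spaces $V_j$, the safe constants are $\theta\le18\sigma^2$.

### 4.1 Example 1

For $d=2$, formula (4) gives $\gamma(e)=1/(1-|R_{12}|)$. Hence $\gamma^*=1/(1-\rho)$, where $\rho$ is the largest canonical correlation between $V_1$ and $V_2$. The largest safe constant is $16\sigma^2$ at $\rho=0.5$ and $10\sigma^2$ at $\rho=0.8$. No positive constant is safe once $\rho\ge0.9$.

### 4.2 Example 2

Suppose that the shapes have a common correlation $\rho\ge0$. Then
$$(R^{-1})_{jj}=\frac{1+(d-2)\rho}{(1-\rho)\{1+(d-1)\rho\}},\qquad\gamma(e)=\frac{1+(d-2)\rho}{1-\rho}.$$
Take $d=10$ covariates with pairwise sample correlation $1/2$, in a design satisfying Assumption 1. The linear shapes have variance inflation factors of only $20/11$, but their index is $\gamma=10=p-1$. So no positive constant is safe, although the usual collinearity diagnostic raises no alarm. Rule (6) still dominates least squares, since $p\ge d$.

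## 5. FURTHER DISCUSSION AND CONCLUSIONS

Started from an unpenalized spline fit, the garrote is a Stein estimator for correlated components, and (5) is its exact range of safety. Started from a P-spline fit with $k=2$, it must lose somewhere, but Theorem 3 bounds the loss. Under Assumption 2, the natural scale for $\theta_j$ in both cases is the noise variance times the degrees of freedom of one component.

The results have some limits. They need Gaussian errors and $n>dp$, and the loss is measured at the design points. Theorem 1 uses a common dimension and a common $\theta$ for all components. The smoothing parameters do not depend on the responses. Finally, the L-curve and cross-validation use the sizes of the fitted components as well as their shapes, so Theorem 1 does not decide whether they are safe.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Here $y=\sum_jt_je_j$. Put $u_j=1-\hat c_j$ and $r=y-\hat\mu=\sum_ju_jz_j$. Let $G$ be the Gram matrix of the $z_j$. Let $G_A$ and $R_A$ be the submatrices of $G$ and $R$ indexed by $A$, with $\operatorname{tr}G_A^{-1}=0$ if $A$ is empty. The optimality conditions for (3) are
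$$z_j'r=\theta\quad(j\in A),\qquad z_j'r\le\theta\quad(j\notin A). \tag{A.1}$$
Comparing $\hat c$ with $c=0$ in (3) also gives $\|r\|\le\|y\|$.

**Lemma 1.** *We have $\|r\|^2\le\theta\sum_ju_j$ and $\theta^2\operatorname{tr}G_A^{-1}\le\gamma(e)\|r\|^2$.*

*Proof.* We have $\|r\|^2=\sum_ju_jz_j'r$, and $u_j=1$ for $j\notin A$. The first inequality therefore follows from (A.1).

By (A.1), the projection of $r$ on the span of $\{z_j:j\in A\}$ has squared norm $\theta^2\mathbf 1'G_A^{-1}\mathbf 1$. It remains to show that $\operatorname{tr}G_A^{-1}\le\gamma(e)\mathbf 1'G_A^{-1}\mathbf 1$. Let $\Phi_A$ be the diagonal part of $R_A^{-1}$, and let $w=(1/t_j)_{j\in A}$. Then
$$\frac{\operatorname{tr}G_A^{-1}}{\mathbf 1'G_A^{-1}\mathbf 1}=\frac{w'\Phi_Aw}{w'R_A^{-1}w}\le\lambda_{\max}\Big(\sum_{j\in A}(R_A^{-1})_{jj}\,e_je_j'\Big). \tag{A.2}$$
Now $1/(R_A^{-1})_{jj}$ is the squared distance from $e_j$ to the span of the other shapes in $A$. Thus $(R_A^{-1})_{jj}\le(R^{-1})_{jj}$, and the right side of (A.2) is at most $\gamma(e)$. ∎

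**Lemma 2.** *If $\theta\ge0$ depends only on $e$, then $E(\|\hat\mu-\mu\|^2-\|y-\mu\|^2\mid e)=E(\Psi\mid e)$, where*
$$\Psi=\|r\|^2-2\sigma^2\Big\{(p-1)\sum_ju_j+(d-|A|)-\theta\operatorname{tr}G_A^{-1}\Big\}.$$

The trace term also appears in the adaptive LASSO formula of Bernardi, Canale, and Stefanucci (2025). The proof applies the integration by parts of Stein (1981) to the sizes alone.

*Proof.* Fix $e$. If $\theta=0$, both sides vanish, so let $\theta>0$. The map $(z_1,\dots,z_d)\mapsto y$ is a linear isomorphism. Polar coordinates in each $V_j$ show that, given $e$, the vector $t$ has density proportional to
$$\prod_jt_j^{p-1}\exp\Big(-\frac1{2\sigma^2}\Big\|\sum_jt_je_j-\mu\Big\|^2\Big),\qquad t\in(0,\infty)^d. \tag{A.3}$$

Put $b_j=\hat c_jt_j$. Then $b$ minimizes $\frac12(b-t)'R(b-t)+\theta\sum_jb_j/t_j$ over $b\ge0$. So $b$ is the projection of $t-\theta R^{-1}(1/t_j)_j$ on the nonnegative orthant in the metric $R$, and it is locally Lipschitz in $t$. On the set of $t$ with a given selected set $A$,
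$$b_A=R_A^{-1}\{(Rt)_A-\theta(1/t_j)_{j\in A}\},\qquad b_j=0\quad(j\notin A).$$
Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. For $h_j=t_j-b_j$ we therefore have, almost everywhere,
$$\frac{\partial h_j}{\partial t_j}=-\theta(G_A^{-1})_{jj}\quad(j\in A),\qquad\frac{\partial h_j}{\partial t_j}=1\quad(j\notin A).$$

Since $r=\sum_jh_je_j$, we have $|h_j|\le\omega^{-1/2}\|y\|$. By Lemma 1, $|\partial h_j/\partial t_j|\le1+\gamma(e)\|y\|^2/\theta$. As $p\ge2$, the function $h_j/t_j=u_j$ is integrable under (A.3), and integration by parts in $t_j$ has no boundary terms. This gives
$$E\{h_je_j'(y-\mu)\mid e\}=\sigma^2E\{\partial h_j/\partial t_j+(p-1)u_j\mid e\}.$$
Sum over $j$ and use $\|\hat\mu-\mu\|^2-\|y-\mu\|^2=\|r\|^2-2r'(y-\mu)$. ∎

Since $u_j\le1$, we have $\Psi\ge-2dp\sigma^2$. Hence the unconditional risk difference equals $E\Psi$.

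*Sufficiency.* Put $B(e)=2\sigma^2\{p-1-\gamma(e)\}$. Where $\theta(e)>0$, Lemma 1 gives
$$\Psi\le\{1-B(e)/\theta\}\|r\|^2-2\sigma^2(d-|A|). \tag{A.4}$$
Under (5) this is nonpositive. If $\theta$ is not identically zero, the event $\theta(e)>0$ has positive probability. Given such an $e$, condition (A.1) shows that $A$ is empty when all $t_j$ are small. This has positive conditional probability, so $E\Psi<0$.

*Necessity.* Suppose that (5) fails at $e^*$. Then $\theta(e^*)>0$ and $\theta(e^*)>B(e^*)$. Regard
$$F=\theta\big[\{\theta-2\sigma^2(p-1)\}\mathbf 1'G^{-1}\mathbf 1+2\sigma^2\operatorname{tr}G^{-1}\big]$$
as a function of $y$. It is homogeneous of degree $-2$, and it is continuous where all $z_j\ne0$.

Consider $g=\sum_je_j^*/w_j$ with nonzero real $w_j$. By sign invariance, the rule takes the value $\theta(e^*)$ at $g$. Moreover,
$$\frac{\operatorname{tr}G^{-1}}{\mathbf 1'G^{-1}\mathbf 1}=\frac{w'\Phi w}{w'R^{-1}w},$$
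with $R$ and $\Phi$ computed at $e^*$. The supremum of this ratio over such $w$ is $\gamma(e^*)$. We can thus choose $g$ with $F(g)>0$. Choose $\eta>0$ so that on the ball $\|y-g\|\le\eta$ no $z_j$ vanishes and $F\ge F(g)/2$.

Take $\mu=sg$ with $s\to\infty$. On the event $\|y-\mu\|\le s\eta$, we have $\theta G^{-1}\mathbf 1=O(s^{-2})$ uniformly. So for large $s$ all components are selected and $u=\theta G^{-1}\mathbf 1$, whence $\Psi=F(y)\ge F(g)/(2s^2)$. The complementary event has probability $o(s^{-2})$, and $\Psi\ge-2dp\sigma^2$ there. Hence $E\Psi>0$ for large $s$. ∎

### A.2 Proof of Corollary 1

Part 1 is immediate. For Part 2, since $p\ge d$, we can choose $e_j\in V_j$ successively so that each is orthogonal to the earlier ones. At these shapes $\gamma=1<p-1$, so rule (6) is not identically zero.

For Part 3, let $C=\{x\in V:z_j'x\le1\text{ for all }j\}$. By (A.1), $r/\theta$ is the projection of $y/\theta$ on $C$. That is, it minimizes $\theta\|x\|^2/2-y'x$ over $C$. Adding the optimality inequalities for two values of $\theta$ shows that $\|r\|/\theta$ is nonincreasing in $\theta$.

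Fix $e$ with $B=B(e)>0$. For constant $\theta>0$, put $m(\theta)=E(\|r\|^2\mid e)/\theta^2$. Since $m$ is nonincreasing, the conditional mean of the first term in (A.4) is
$$\theta(\theta-B)m(\theta)\le\theta(\theta-B)m(B).$$
Now substitute $\theta=\tau B\hat\sigma^2/(2\sigma^2)$ and average over $\hat\sigma^2$. The moment condition gives $E\theta^2\le BE\theta$, so the average is nonpositive. Strictness comes from the second term in (A.4), as before.

For Part 4, we may assume $\theta>0$. Lemma 1 gives $\|r\|^2\le2\sigma^2(p-1)\sum_ju_j$, so $\Psi\le2\sigma^2\theta\operatorname{tr}G_A^{-1}$. Let $Q_j$ project on the orthogonal complement of $\sum_{l\ne j}V_l$ in $V$, which has dimension $p$. The distance from $z_j$ to the span of the other $z_l$ is at least $\|Q_jz_j\|=\|Q_jy\|$. Hence $\operatorname{tr}G_A^{-1}\le\sum_j\|Q_jy\|^{-2}$. Finally, $E\|Q_jy\|^{-2}\le1/\{\sigma^2(p-2)\}$. ∎

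### A.3 Proof of Theorem 2

We use the following result of Cohen (1966). A symmetric linear estimator of the mean of $N(\mu,\sigma^2I)$ is admissible under squared error if its eigenvalues lie in $[0,1]$ and at most two of them equal 1.

The penalty on $V_j$ vanishes on a single line, spanned by a unit vector $x_j$. By (2), $H_jx_j=x_j$ and $H_jx_l=0$ for $l\ne j$. The eigenspace of $H$ for the eigenvalue 1 is the span of $x_1,\dots,x_d$. Let $L$ be the span of $x_2,\dots,x_d$, and let $Q$ project on its orthogonal complement in $V$. Then $H$ commutes with $Q$, and $HQy$ is admissible for $Q\mu$.

Suppose that the garrote is nowhere worse than $Hy$. Replace $y$ and $\mu$ by $y+sx$ and $\mu+sx$, where $x=\sum_{l\ge2}x_l$. This changes $z_l$ to $z_l+sx_l$ for $l\ge2$. It leaves unchanged $z_1$, the error $Hy-\mu$, and the quantities
$$\pi_j=z_j'(y-Hy)=\lambda_j\|D_2\hat\alpha_j\|^2,$$
where $\hat\alpha_j$ holds the coefficients of $z_j$. The last equality is the first-order condition in (2) for rescaling $g_j$.

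In the variables $v_1=c_1-1\ge-1$ and $v_l=s(c_l-1)\ge-s$, the criterion (3) equals, up to a constant,
$$\frac12\Big\|v_1z_1+\sum_{l\ge2}v_l(x_l+z_l/s)\Big\|^2-v_1(\pi_1-\theta_1)-\frac1s\sum_{l\ge2}v_l(\pi_l-\theta_l).$$
As $s\to\infty$, the $\theta_l$ stay bounded and $\theta_1\to\bar\theta=\theta_1(e_1,x_2,\dots,x_d)$. The coefficients converge to those of a strictly convex quadratic, so the minimizers converge. Minimizing the limit first over $v_2,\dots,v_d$ shows that the error of the garrote tends almost surely to
$$Hy-\mu+\bar vQz_1,\qquad\bar v=\max\Big\{-1,\frac{\pi_1-\bar\theta}{\|Qz_1\|^2}\Big\}.$$

The term $\bar vQz_1$ depends only on $Qy$. By Fatou's lemma, $HQy+\bar vQz_1$ is at least as good as $HQy$ for every $Q\mu$. The two estimators must then agree almost everywhere, since otherwise their average would dominate $HQy$ by strict convexity. So $\pi_1=\bar\theta$ almost everywhere.

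But along almost every ray from the origin, $\pi_1$ is positive and grows quadratically, while $\bar\theta$ is constant. This is a contradiction. ∎

### A.4 Proof of Theorem 3

By scaling, take $\sigma=1$. Let $Z$ have columns $z_j$, and put $w_j=\varepsilon'z_j-\theta_j$. For any $c\ge0$, optimality in (3) gives $(\hat\mu-\mu)'Z(\hat c-c)\le w'(\hat c-c)$. Therefore
$$\|\hat\mu-\mu\|^2-\|Zc-\mu\|^2\le2w'(\hat c-c)-\|Z(\hat c-c)\|^2\le\frac1\omega\sum_j\frac{w_j^2}{\|z_j\|^2}.$$
It suffices to show that $E(w_j^2/\|z_j\|^2)\le12+4a_j^2$. Write $T=H_j$, which has rank at least 4.

Stein's identity, applied to $T'T\varepsilon/\|T\varepsilon\|^2$, gives
$$1=E\Big(\frac{\|T\|_F^2}{\|T\varepsilon\|^2}-\frac{2\|T'T\varepsilon\|^2}{\|T\varepsilon\|^4}\Big)\ge(\|T\|_F^2-2\|T\|^2)\,E\|T\varepsilon\|^{-2}.$$
Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson 1955). With the effective rank condition, this yields
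$$E\|Ty\|^{-2}\le E\|T\varepsilon\|^{-2}\le2/\|T\|_F^2. \tag{A.5}$$

Let $\phi=Ty/\|Ty\|$. Its Jacobian is $\nabla\phi=(I-\phi\phi')T/\|Ty\|$. By (A.5) and dominated convergence, $\phi$ is the limit in the Gaussian Sobolev space $W^{1,2}$ of the Lipschitz maps $Ty/(\|Ty\|^2+\eta)^{1/2}$ as $\eta\downarrow0$. For maps in that space, theorem 2.1 of Bellec and Zhang (2021) states that
$$E(\varepsilon'\phi-\operatorname{div}\phi)^2=E\|\phi\|^2+E\operatorname{tr}\{(\nabla\phi)^2\}.$$
Since $\operatorname{tr}\{(\nabla\phi)^2\}\le\|T\|_F^2/\|Ty\|^2$, the right side is at most 3.

Now $\operatorname{div}\phi=(\operatorname{tr}T-\phi'T\phi)/\|Ty\|$, so
$$\frac{w_j}{\|z_j\|}=(\varepsilon'\phi-\operatorname{div}\phi)-\frac{\phi'T\phi}{\|Ty\|}-\frac{a_j\|T\|_F}{\|Ty\|}.$$
The three terms have $L^2$ norms at most $\sqrt3$, $1/\sqrt2$, and $\sqrt2|a_j|$. As $(\sqrt3+1/\sqrt2)^2<6$, the claim follows. ∎

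### A.5 Proofs of Theorem 4 and Corollary 2

Write $\mathbf f_j$ for the vector of values $f_j(X_{ij})$, and put $H_S=\sum_{l\in S}H_l$.

**Lemma 3.** *Under Assumption 2, Assumption 1 holds with probability tending to 1, and $1/\omega=O_P(1)$. Moreover:*

1. *$\operatorname{tr}H_j=p+o_P(p)$, $\|H_j\|_F^2=p+o_P(p)$, and $\operatorname{tr}(H_j'H_l)=o_P(p)$ for $j\ne l$.*
2. *$\|\mu-H_S\mu\|^2=o_P(p)$, and $\|H_j\mu\|^2=o_P(p)$ for $j\notin S$.*
3. *$\|H_j\mu-\mathbf f_j\|^2=O_P(p)$ for every $j$.*

*Proof.* We use three standard facts about splines with equidistant knots (de Boor 2001).

- A spline with coefficients $\alpha$ has squared $L^2$ norm of exact order $\|\alpha\|^2/K$.
- Its $k$th derivative has coefficients $K^kD_k\alpha$.
- Each $f_j$ is within $O(K^{-q-1})$, in supremum norm, of a spline whose $k$th derivative is bounded uniformly in $K$.

*The design.* Let $\psi_j$ be the vector of functions in an $L^2(P)$-orthonormal basis of the mean-zero splines in $X_j$. By the first fact, $\sup_x\|\psi_j(x)\|^2=O(K)$. Let $U_j$ be the column-centered matrix with rows $\psi_j(X_{ij})'/\sqrt n$. Put $U=(U_1,\dots,U_d)$ and $\Gamma=U'U$, and let $\Gamma_0$ be the corresponding population covariance matrix. A second-moment calculation gives $\|\Gamma-\Gamma_0\|_F^2=O_P(K^2/n)=o_P(1)$.

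Comparing variances with those under the uniform density, as in Stone (1985), shows that the eigenvalues of $\Gamma_0$ are bounded away from zero and infinity. This proves the first assertions of the lemma.

The diagonal blocks of $\Gamma_0$ are identity matrices. The other blocks are compressions of the operators $T_{jl}g=E\{g(X_l)\mid X_j\}$. These operators have bounded kernels and are therefore Hilbert–Schmidt. Hence $\|\Gamma-I\|_F=O_P(1)$.

*Part 1.* In the coordinates $g_j=U_j\beta_j$, the penalty is $\beta'\Lambda\beta$, with $\Lambda$ block diagonal. With $\lambda=\max_j\lambda_j$, we have $\|\Lambda\|=O(\lambda K/n)=o(1)$. Let $M=(\Gamma+\Lambda)^{-1}$, and let $E_j$ extract the $j$th block of a vector. Then $H_j=U_jE_jMU'$.

Since $M-I=-M(\Gamma-I+\Lambda)$, we obtain $\|H_j-U_jU_j'\|_F^2=o_P(p)$. This difference has rank at most $p$, so its trace is also $o_P(p)$. The relations in Part 1 hold with $U_jU_j'$ in place of $H_j$, because $\|\Gamma-I\|_F=O_P(1)$. They therefore hold for $H_j$.

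*Parts 2 and 3.* Let $s_l$ be the $L^2(P)$ projection of $f_l$ on the splines, and put $\delta_l=f_l-s_l$. Then $\|\delta_l\|_{L^2}^2=O(K^{-2q-2})=O(K/n)$. Let $U_l\beta_l$ be the centered vector of values of $s_l$, and let $\delta$ be that of $\sum_l\delta_l$. Then $\mu=U\beta+U\Gamma^{-1}U'\delta$, and
$$H_j\mu-U_j\beta_j=U_jE_jM(U'\delta-\Lambda\beta). \tag{A.6}$$

We first show that $\|U'\delta\|^2=o_P(p)$. The vector $U_j'\delta/\sqrt n$ is the sum over $l$ of the sample covariances of $\psi_j$ and $\delta_l$. Each differs from $E(\psi_j\delta_l)$ by a vector of squared norm $O_P(K\|\delta_l\|_{L^2}^2/n)$.

The expectation vanishes for $l=j$. For $l\ne j$, its norm is at most $\|T_{jl}\delta_l\|_{L^2}$. Now $\delta_l$ is orthogonal to spline spaces that become dense, so $\delta_l/\|\delta_l\|_{L^2}$ tends weakly to zero whenever it is defined. Since $T_{jl}$ is compact, $\|T_{jl}\delta_l\|_{L^2}=o(\|\delta_l\|_{L^2})$. This proves the claim.

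Next, let $\alpha_l$ be the coefficients of $s_l$. The approximating spline in the third fact has coefficients $\tilde\alpha_l$ with $\|D_k\tilde\alpha_l\|^2=O(K^{1-2k})$ and $\|\alpha_l-\tilde\alpha_l\|^2=O(K^{-2q-1})$. So $\|D_k\alpha_l\|^2=O(K^{1-2k})$, and
$$\|\Lambda\beta\|^2\le\|\Lambda\|\,\beta'\Lambda\beta=O(\lambda^2K^{2-2k}/n)=o(p).$$

Thus (A.6) and $\mu-U\beta$ both have squared norm $o_P(p)$. Since $\beta_j=0$ for $j\notin S$, Part 2 follows. Part 3 follows from $\|U_j\beta_j-\mathbf f_j\|^2=O_P(p)$. ∎

*Proof of Theorem 4.* Let $Z_S$ have columns $z_l$, $l\in S$, and let $G_S=Z_S'Z_S$. Put
$$v=y-H_Sy=(I-H_S)\varepsilon+(\mu-H_S\mu).$$
As $\varepsilon$ has dimension $dp$, both $\|\varepsilon\|$ and $\|v\|$ are $O_P(\sqrt p)$. By Lemma 3, $\|z_l\|^2/n\to Ef_l^2(X_l)>0$ in probability for $l\in S$. Hence $\|G_S^{-1}\|=O_P(1/n)$.

Minimize (3) over vectors supported on $S$, without sign constraints. The minimizer $\tilde c$ satisfies $\tilde c-\mathbf 1=G_S^{-1}(Z_S'v-\theta_S)$. For $l\in S$,
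$$z_l'v=(H_l\mu)'(I-H_S)\varepsilon+(H_l\mu)'(\mu-H_S\mu)+(H_l\varepsilon)'v.$$
The three terms are $O_P(\sqrt n)$, $o_P(\sqrt{np})$, and $O_P(p)$. Also $\theta_l=O_P(p)$. Therefore $\|\tilde c-\mathbf 1\|=o_P(\sqrt{p/n})$, and the residual $\tilde r=y-Z_S\tilde c$ satisfies $\|\tilde r-v\|=o_P(\sqrt p)$.

For $j\notin S$, Lemma 3 now gives
$$z_j'\tilde r=\varepsilon'H_j'(I-H_S)\varepsilon+o_P(p)=\sigma^2p+o_P(p).$$
Indeed, given the design, the quadratic form has mean $\sigma^2p+o_P(p)$ and variance $O_P(p)$.

By the optimality conditions, $A=S$ if and only if $\tilde c>0$ and $z_j'\tilde r\le\theta_j$ for all $j\notin S$. This proves both statements about $P(A=S)$.

On the event $A=S$, we have for $l\in S$
$$\hat c_lz_l-\mathbf f_l=(\tilde c_l-1)z_l+H_l\varepsilon+(H_l\mu-\mathbf f_l).$$
This has squared norm $O_P(p)$, and the other components are estimated without error. Since $p/n\asymp n^{-(2q+2)/(2q+3)}$, the rate follows. ∎

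*Proof of Corollary 2.* We have $\gamma^*\le d/\omega=O_P(1)$ and $p\to\infty$. So Part 1 follows from Corollary 1 and Theorem 4.

For Part 2, Theorem 4 applies to $\theta_j=\tau\sigma^2\operatorname{tr}H_j$ for each fixed $\tau>1$. A diagonal argument then gives $P(A=S)\to1$ when $\tau_n\downarrow1$ slowly enough.

The effective rank of $H_j$ is at least $\omega\|H_j\|_F^2$, which tends to infinity in probability. So Theorem 3 applies, with $a_j^2=O_P\{(\tau_n-1)^2p\}=o_P(p)$. Taking $c=\mathbf 1$ in (7) bounds the excess risk by $o_P(p)$, uniformly in $\mu$. Finally, the risk of $Hy$ is at least $\sigma^2\|H\|_F^2=\sigma^2dp+o_P(p)$. ∎

## REFERENCES

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function Over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Antoniadis, A., Gijbels, I., and Verhasselt, A. (2012), "Variable Selection in Additive Models Using P-Splines," *Technometrics*, 54, 425–438.

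Baranchik, A. J. (1964), "Multiple Regression and Estimation of the Mean of a Multivariate Normal Distribution," Technical Report 51, Stanford University.

Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903 (theorem number as in arXiv:1811.04121).

Bernardi, M., Canale, A., and Stefanucci, M. (2025), "Degrees of Freedom in Penalized Regression: Model Selection With Adaptive Penalties," arXiv:2511.21595.

Breiman, L. (1995), "Better Subset Regression Using the Nonnegative Garrote," *Technometrics*, 37, 373–384.

Buja, A., Hastie, T., and Tibshirani, R. (1989), "Linear Smoothers and Additive Models," *The Annals of Statistics*, 17, 453–510.

Cantoni, E., Flemming, J., and Ronchetti, E. (2011), "Variable Selection in Additive Models by Non-Negative Garrote," *Statistical Modelling*, 11, 237–252.

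Cohen, A. (1966), "All Admissible Linear Estimates of the Mean Vector," *The Annals of Mathematical Statistics*, 37, 458–463.

de Boor, C. (2001), *A Practical Guide to Splines* (rev. ed.), New York: Springer.

Eilers, P., and Marx, B. (1996), "Flexible Smoothing With B-Splines and Penalties," *Statistical Science*, 11, 89–121.

Hansen, B. E. (2014), "Model Averaging, Asymptotic Risk, and Regressor Groups," *Quantitative Economics*, 5, 495–530.

Huang, J., Horowitz, J., and Wei, F. (2010), "Variable Selection in Nonparametric Additive Models," *The Annals of Statistics*, 38, 2282–2313.

James, W., and Stein, C. (1961), "Estimation With Quadratic Loss," *Proceedings of the Fourth Berkeley Symposium*, 1, 361–379.

Leeb, H., and Pötscher, B. M. (2008), "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator," *Journal of Econometrics*, 142, 201–211.

Maruyama, Y. (2014), "$\ell_p$-Norm Based James–Stein Estimation With Minimaxity and Sparsity," arXiv:1402.0302.

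Stein, C. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Stone, C. J. (1985), "Additive Regression and Other Nonparametric Models," *The Annals of Statistics*, 13, 689–705.

Tibshirani, R. J., and Rosset, S. (2019), "Excess Optimism: How Biased Is the Apparent Error of an Estimator Tuned by SURE?" *Journal of the American Statistical Association*, 114, 697–712.

Xiong, S. (2010), "Some Notes on the Nonnegative Garrote," *Technometrics*, 52, 349–361.

Yuan, M. (2007), "Nonnegative Garrote Component Selection in Functional ANOVA Models," *Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics*, 660–666.

Yuan, M., and Lin, Y. (2006), "Model Selection and Estimation in Regression With Grouped Variables," *Journal of the Royal Statistical Society, Series B*, 68, 49–67.

——— (2007), "On the Non-Negative Garrotte Estimator," *Journal of the Royal Statistical Society, Series B*, 69, 143–161.

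Zhou, H. H., and Hwang, J. T. G. (2005), "Minimax Estimation With Thresholding and Its Application to Wavelet Analysis," *The Annals of Statistics*, 33, 101–125.
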